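# Thompson Sampling Graded on a Curve: A Sharp Criterion for Client Selection with Adaptive Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Fed-TS framework selects new clients in federated learning by multiple-play Thompson sampling, and grades each against a K-means threshold computed from the selected cohort. Its existing analysis gives every client a fixed success probability, which removes this feedback. We analyze the closed loop when the law of the grades depends on the cohort but not on time, and the cohort size equals the number of relevant clients. For exact 2-means grading of two well-separated drift distributions, with at least as many irrelevant as relevant clients and all joining together, we obtain an exact criterion. The expected number of irrelevant selections in $T$ rounds is $O(\ln T)$ if irrelevant clients pass no more often among themselves than relevant clients do. Otherwise it is $T^{1-o(1)}$, although every mixed cohort is graded without error, and it becomes linear if the irrelevant clients join a sufficiently large multiple of $\ln T$ rounds late. The criterion follows from general theorems on set-dependent rewards. Under consistency, order and nondegeneracy conditions, these also give the exact coefficient of $\ln T$ strictly inside the logarithmic regime. Finally, scoring clients against a trusted one restores logarithmic regret for all insertion times, provided its pass probability separates the two types.

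**Index Terms**—Adaptive threshold, client selection, federated learning, set-dependent rewards, Thompson sampling

## I. INTRODUCTION

A federated learning (FL) system that accepts new clients must decide which of them to keep using. Li, Yan and Ding [1] proposed Fed-TS for this purpose. It keeps a Beta posterior for each newcomer and selects the $p$ clients with the largest posterior samples. A selected client *passes* if its update causes a small path drift in the global model. The meaning of "small" is set in each round by running K-means on the drifts of the selected clients.

Clients are therefore graded on a curve. The posteriors determine the cohort, the cohort determines the threshold, and the threshold determines the next posteriors. The $O((\ln T)^2)$ bound of [1] assumes fixed success probabilities, so it leaves open whether this loop finds the relevant clients.

It can fail even when the threshold never confuses the two types. A cohort of relevant clients is still split in two, so its members pass at some rate $q_0<1$, and their posteriors concentrate there. Suppose a cohort of irrelevant clients has its own internal pass rate $q_1>q_0$. A short run of selections lets it overtake the relevant clients. Mixed cohorts would expose it, but the concentrated posteriors prevent them from being selected.

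Our contributions are as follows. In the first four, the grade laws are constant in time and the $p$ relevant clients are present from the start.

- **Logarithmic regime.** Under consistency and order assumptions, the regret is $O(\ln T)$ if every wrong cohort has a member who passes less often there than some displaced client does in the relevant cohort. With two further conditions we find the exact coefficient (Theorem 1).
- **Lock-in.** Suppose a cohort displaces the weakest relevant clients and all its members do better than they did. If the grades are nondegenerate and only that cohort's irrelevant members join, the expected regret is $T^{1-o(1)}$ (Theorem 2).
- **The boundary.** The case $q_1=q_0$ occurs whenever the two drift laws differ only by location and scale. We prove that the regret is still $O(\ln T)$, provided mixed cohorts strictly favor relevant clients and someone always passes in the relevant cohort (Theorem 3).
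- **An exact criterion.** For exact 2-means grading of well-separated drifts, these results give a necessary and sufficient condition for logarithmic regret (Corollary 2).
- **Late relevant clients.** If relevant clients may also join late, a stronger condition is needed (Theorem 4). A change to the posterior update enforces it when a suitable trusted client is available (Corollary 3).

## II. RELATED WORK

### A. Bandit Client Selection in FL

Thompson sampling (TS) is used for client selection in Fed-TS [1] and Fed-BAC [2]. The analysis of ADAPT-M [3] bounds the selections of malicious clients by exponential weights. There, scores are measured against a reference gradient held by the server, and the two types are separated by an absolute margin. In our setting the selected clients themselves set the standard.

### B. TS with Set-Dependent Rewards

For fixed reward laws, Komiyama, Honda and Nakagawa [4] proved that multiple-play TS attains the lower bound of Anantharam, Varaiya and Walrand [5]. We use an inequality of Agrawal and Goyal [6], and the idea from [4] that independent samples make simultaneous exploration rare.

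The closest model is that of Yang, Ren, Dhillon and Sanghavi [7], from whom Assumption 1 is taken. When the target set maximizes total reward with gap $\epsilon_0$, they prove $O(p^2N\ln T/\epsilon_0)$ reward regret for an upper confidence bound policy on $N$ arms, and an $\Omega(N\ln T/\epsilon_0)$ lower bound. Under an adaptive threshold, the relevant clients need not maximize total reward. TS has also been designed for the multinomial logit model [8] and for dueling feedback, with arms drawn with replacement [9].

Lock-in through self-confirming beliefs is a familiar idea in economics [10]. Dai, Chen and Qian [11] study it for TS over finitely many misspecified models. Kim [12] shows empirically that a moving common reward level harms Beta–Bernoulli TS, and advocates remembering contrasts between arms. Corollary 3 uses that idea. We know of no earlier sharp regret criterion for multiple-play TS with cohort-dependent rewards.

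## III. CLIENT SELECTION WITH AN ADAPTIVE THRESHOLD

### A. Path Drift and the K-means Grade

Let $\mathbf w_o$ be the average model of $p_o$ original clients, and let $\mathbf w_i$ be the local model of a selected newcomer. The path drift of [1] equals $\|\mathbf w_i-\mathbf w_o\|^2$, up to a factor common to the cohort. The $p$ drifts are split into two clusters, and the threshold is the midpoint of the centroids.

We take the split that minimizes the K-means objective exactly, whereas [1] updates the centroids from a warm start. The lower cluster then passes and the upper cluster fails. A common increasing affine change of the drifts does not alter the grades.

### B. The Separated Scenario

Let $p\ge2$. In the *separated scenario* the drifts, up to a common positive factor in each round, are fresh independent draws. They have law $\nu_0$ for relevant clients and $\nu_1$ for irrelevant clients. Both laws have densities supported on intervals of length $\zeta$. The interval of $\nu_1$ lies to the right of that of $\nu_0$, at distance greater than $\zeta\sqrt{p/2}$.

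In a cohort containing both types, the split by type has cost at most $p\zeta^2/4$. Any other split puts two clients of different types together and costs more. Hence all relevant members pass and all irrelevant members fail.

For $k\in\{0,1\}$, let $q_k\in[1/p,1-1/p]$ be the expected fraction in the lower cluster among $p$ independent draws from $\nu_k$.

## IV. PROBLEM FORMULATION

### A. Bandit Problem with Cohort-Dependent Grades

There are $N$ new clients. The relevant ones form a set $G$ of size $p<N$, and the irrelevant ones form $B$. A *cohort* is a set of $p$ clients. It is *mixed* if it meets both $G$ and $B$.

Before round $t$, client $i$ has been selected $n_i(t)$ times and has passed $s_i(t)$ times. Its mean is $m_i=s_i/n_i$, with $0/0=0$. We write $P_t$ for probability given the history before round $t$.

**Algorithm 1: Multiple-play TS [1], [4]**

1. Each present client independently draws $\theta_i\sim\mathrm{Beta}(1+s_i,\,1+n_i-s_i)$.
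2. The $p$ largest samples determine the cohort $S_t$.
3. Each $i\in S_t$ receives a grade $X_i\in\{0,1\}$, and its counts are updated.

Given the history and the samples, the grade vector has a law that depends only on $S_t$. Its coordinates may be dependent. Let $u_i(S)$ be the pass probability of $i$ in $S$, and put $\mu_i=u_i(G)$ and $\mu=\min_{i\in G}\mu_i$. The regret is
$$R_T=\sum_{t\le T}|S_t\cap B|.$$

Except in Theorem 4 and Corollary 3, all of $G$ is present from round 1. Each irrelevant client has a deterministic insertion time, possibly infinite. Constants $c,C>0$ may change between lines. They depend on $N$, $p$, the grade laws and fixed parameters, but not on $T\ge2$ or the insertion times.

### B. Blocking Cohorts

**Definition 1.** For $S\ne G$, let
$$\varphi(S)=\min_{i\in S}u_i(S),\qquad h(S)=\max_{i\in G\setminus S}\mu_i .$$
Borrowing a term from cooperative game theory, $S$ *blocks* $G$ if $\varphi(S)>h(S)$. The *blocking margin* is $\Gamma=\max_{S\ne G}[\varphi(S)-h(S)]$.

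**Assumption 1 (Consistency).** $u_i(S)\ge\mu_i$ for every $S$ and every $i\in S\cap G$.

**Assumption 2 (Order).** The irrelevant clients can be numbered so that, in every $S\ne G$, the highest-numbered irrelevant member $j(S)$ has pass probability $\varphi(S)$.

**Assumption 3 (Nondegeneracy).** $0<\mu_i<1$ for $i\in G$, and $u_j(S)<1$ whenever $S\cap B=\{j\}$.

All three hold in the separated scenario. They also hold in the multinomial logit model when $G$ consists of the $p$ items of largest utility.

## V. THEORETICAL ANALYSIS

### A. The Logarithmic Regime

**Lemma 1.** *Let Assumption 1 hold and fix $0<\epsilon<\mu$. Call a round exceptional if some selected $j\in B$ has $m_j<h(S_t)-2\epsilon$. The number $U_T$ of exceptional rounds up to $T$ satisfies $U_T\le C\ln T+W$ for all $T$, where $W\ge 0$ and $\mathbb EW\le C$.*

The proof is in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\Gamma<0$.*

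*(a) $\mathbb ER_T\le C\ln T$.*

*(b) Suppose also that Assumption 3 holds and the insertion times are fixed and finite. Call $(G\setminus\{i\})\cup\{j\}$ basic if $\mu_i=\mu$ and $j\in B$. Suppose each $j\in B$ has the same pass probability $v_j$ in all its basic cohorts. Then, almost surely, cohorts other than $G$ and the basic ones are selected finitely often, and*
$$\frac{n_j(T)}{\ln T}\to\frac1{d(v_j,\mu)}\qquad(j\in B)$$
*almost surely and in $L^1$. Here $d$ is the Bernoulli Kullback–Leibler divergence.*

The proof is in Appendix B.

**Remark:** Suppose, as in [7], that Assumption 1 holds and $G$ maximizes $\sum_{i\in S}u_i(S)$ with gap $\epsilon_0>0$. Then $\sum_{j\in S\setminus G}u_j(S)<\sum_{i\in G\setminus S}\mu_i$ for $S\ne G$, so $\Gamma<0$. A basic cohort loses between $\epsilon_0$ and $\mu-v_j$ in total reward. Under the conditions of (b), Pinsker's inequality therefore bounds the reward regret by
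$$(1+o(1))\frac{(N-p)\ln T}{2\epsilon_0}.$$
This removes the factor $p^2$ from the leading term in [7]. Their bound is finite-time and does not need our additional conditions.

### B. Lock-In by a Blocking Cohort

**Theorem 2.** *Let Assumption 3 hold, and let $S\ne G$ satisfy $\mu_i\ge h(S)$ for all $i\in S\cap G$. Let $B'\supseteq S\cap B$ be the set of irrelevant clients that join. Suppose that*
$$u_i(S')>h(S)\quad\text{for every cohort }S'\subseteq S\cup B'\text{ and every }i\in S\cap S'.\tag{1}$$
*Then the following hold for large $T$.*

*(a) If $B'$ joins in round 1, then $\mathbb ER_T\ge T\exp\big(-C\sqrt{\ln T}\,(\ln\ln T)^{3/2}\big)$.*

*Suppose further that $\mu_i>h(S)$ for all $i\in S\cap G$, which is automatic if $S\subseteq B$.*

*(b) If $B'$ joins in round 1, then $\mathbb ER_T\ge T\exp(-C(\ln\ln T)^2)$.*

*(c) If $B'$ joins in round $t_0+1$, where $C\ln T\le t_0\le T/2$, then $P(R_T\ge T/3)\ge c$.*

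The proof is in Appendix C. For $B'=S\cap B$, condition (1) says exactly that $S$ blocks $G$. This gives the following.

**Corollary 1.** *Let Assumptions 1–3 hold, with all $\mu_i$ equal. If $\Gamma<0$, then $\mathbb ER_T=O(\ln T)$, whichever irrelevant clients join and whenever they do. If $\Gamma>0$, some set of irrelevant clients joining in round 1 causes $\mathbb ER_T=T^{1-o(1)}$.*

**Remark:** Parts (a) and (b) of Theorem 2 come from events of probability $T^{-o(1)}$, so they do not describe a typical run. In part (c), late arrival makes the failure probability a constant.

### C. The Boundary Case

**Theorem 3.** *Let $p\ge2$ and $q\in(0,1)$. Suppose that:*

1. *$\mu_i=q$ for all $i\in G$, and at least one client passes whenever $G$ is selected;*
2. *$u_j(S)\le q$ whenever $j\in S\subseteq B$;*
3. *in every mixed cohort $S$, $u_i(S)>q>u_j(S)$ for all $i\in S\cap G$ and $j\in S\cap B$.*

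*Then $\mathbb ER_T\le C\ln T$.*

The proof is in Appendix D.

**Remark:** Here an all-irrelevant cohort may be statistically indistinguishable from $G$, so there is no gap to charge its selections to. We charge them to mixed rounds. The difficulty is that an unlucky history can freeze the relevant clients below $q$ and make mixed rounds rare.

### D. Arbitrary Insertion Times

Now let relevant clients join late too, with at least $p$ clients present in round 1. Count regret only in rounds when all of $G$ is present.

**Theorem 4.** *(a) Allow the grade law to depend on the whole history. Suppose that, given the history and the cohort, each selected relevant client passes with probability at least $a\in(0,1)$, and each selected $j\in B$ with probability at most $b_j<a$. Then, uniformly over insertion times,*
$$\mathbb ER_T\le(1+o(1))\sum_{j\in B}\frac{\ln T}{d(b_j,a)}.$$

*(b) For the grade model of Section IV, suppose $u_j(S)>\mu$ for some $S$ and $j\in S\cap B$. Then there are insertion times, depending on $T$, for which $P(R_T\ge cT)\to1$.*

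Part (a) follows the standard argument of [6]. Both parts are proved in Appendix E.

## VI. CONSEQUENCES FOR FED-TS

### A. An Exact Criterion for the K-means Threshold

**Corollary 2.** *In the separated scenario, with all clients joining in round 1,*
$$\mathbb ER_T=O(\ln T)\quad\Longleftrightarrow\quad N<2p\ \text{ or }\ q_1\le q_0 .$$
*If $N<2p$ or $q_1<q_0$, then $\mathbb ER_T\sim(N-p)\ln T/\ln\frac1{1-q_0}$. If $N\ge2p$ and $q_1>q_0$, then $\mathbb ER_T\ge Te^{-C(\ln\ln T)^2}$ for large $T$, and delaying the irrelevant clients by $\lceil C\ln T\rceil$ rounds makes the regret linear.*

*Proof.* Every $\mu_i$ equals $q_0$. Mixed cohorts have $\varphi=0$. All-irrelevant cohorts exist exactly when $N\ge2p$, and have $\varphi=q_1$. If $\Gamma<0$, apply Theorem 1 with $v_j=0$. If $\Gamma=0$, apply Theorem 3. If $\Gamma>0$, apply Theorem 2 with $S\subseteq B'=B$. ∎

**Remark:** All three cases occur for every $p\ge3$. A uniform law has internal pass rate $1/2$ by symmetry. Next, spread masses $x\in(1/2,1)$ and $y=1-x$ uniformly over short pieces at the left and right ends of an interval. As the pieces shrink, the pass rate tends to
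$$\tfrac12+\tfrac12\big[(x-y)-(x^p-y^p)\big]>\tfrac12 .$$
The outcome thus depends on the shapes of the two drift laws. Moving them further apart does not help. The experiments in [1] use $N=2p$, where all-irrelevant cohorts exist.

### B. Effect on the Global Model

The separated scenario arises exactly in federated mean estimation. Let each client take one gradient step of size $1/t$ on the scalar loss $\frac12(w-z)^2$. Original clients have $z=0$, so the target is $w=0$. In each round, relevant clients draw $z=\pm\sqrt Z$ with a fair sign and $Z\sim\nu_0$. Irrelevant clients draw $z=\sqrt Z$ with $Z\sim\nu_1$.

The drifts are proportional to $Z$. Under the equal-weight aggregation of [1], $w_T$ is the average of all contributed values of $z$. Hence
$$\mathbb Ew_T=\frac{\mathbb ER_T}{(p_o+p)T}\int\sqrt z\,d\nu_1(z).$$
By Corollary 2, the bias is either $O(\ln T/T)$ or decays more slowly than every power of $T$.

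### C. An Anchored Update

In each round, grade one trusted original client by the same threshold, and call its grade $X_0$. Credit each selected client $i$ with a pass with probability $(1+X_i-X_0)/2$.

**Corollary 3.** *Allow history-dependent grades and arbitrary insertion times, as in Theorem 4. Suppose that, given the history and the cohort, $\mathbb EX_i\ge\mathbb EX_0$ for selected $i\in G$ and $\mathbb EX_j\le\mathbb EX_0-\Delta_j$ for selected $j\in B$, where $\Delta_j>0$. Then the anchored update has*
$$\mathbb ER_T\le(2+o(1))\sum_{j\in B}\frac{\ln T}{\Delta_j^2}.$$

*Proof.* Apply Theorem 4(a) with $a=1/2$ and $b_j=(1-\Delta_j)/2$, and then Pinsker's inequality. ∎

In the separated scenario, suppose the anchor has an independent drift of law $\nu_0$ that enters the clustering, and the supports are more than $\zeta\sqrt{(p+1)/2}$ apart. Then the hypothesis holds with $\Delta_j=1$, whatever $q_0$ and $q_1$ are.

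## VII. CONCLUSION

When clients are graded against each other, correct classification of every mixed cohort does not guarantee that TS keeps the relevant clients. In the separated scenario, logarithmic regret holds exactly when no all-irrelevant cohort has a higher internal pass rate than the relevant one.

Three questions remain. For unequal $\mu_i$, Theorem 2 covers only cohorts that displace the weakest relevant clients. We have not shown that its subpolynomial factors are tight. We have also not analyzed the rule of [1] that adapts $p$ during training.

## APPENDIX

### A. Posterior Estimates and Proof of Lemma 1

Put $d^-(x,y)=d(x,y)\mathbf 1\{x<y\}$, which is convex and nonincreasing in $x$. Recall that $2(x-y)^2\le d(x,y)\le(x-y)^2/(y(1-y))$.

Let $\theta\sim\mathrm{Beta}(1+s,1+n-s)$, $m=s/n$ and $y\in(0,1)$. Then $P(\theta>y)=P(\mathrm{Bin}(n+1,y)\le s)$. This lies between $(1-y)P(\mathrm{Bin}(n,y)\le s)$ and $P(\mathrm{Bin}(n,y)\le s)$. Standard binomial estimates give the following facts and their mirror images for $P(\theta<y)$.

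- **(P1)** $\frac{1-y}{n+1}e^{-nd^-(m,y)}\le P(\theta>y)\le e^{-nd^-(m,y)}$.
- **(P2)** $P(\theta>y)\ge(1-y)^{n+1}$, with equality if $s=0$. If $s\ge ny$, then $P(\theta>y)\ge(1-y)/2$.
- **(P3)** If $y<y'<1$, then $P(\theta>y)\le\big(\frac{1-y}{1-y'}\big)^{n+1}P(\theta>y')$.
- **(P4)** Fix $A,\eta>0$ and a compact range for $y$ in $(0,1)$. If $0\le x\le A\sqrt{\ln(n+2)}$ and $s\ge ny-x\sqrt{ny(1-y)}$, then $P(\theta>y)\ge ce^{-(1+\eta)x^2/2}$.

For large $n$, (P4) is the normal approximation of binomial tails in the range $x=o(n^{1/6})$ [13, Ch. VII]. For bounded $n$ it follows from (P2).

Let $E_i^y(t)$ be the event that $i$ is present, $\theta_i\le y$, and fewer than $p$ other samples exceed $y$. If a present client $i$ is not selected and $E_i^y(t)$ fails, then every selected sample exceeds $y$.

Put $\pi_i=P_t(\theta_i>y)$. If $\theta_i>y$ and fewer than $p$ other samples exceed $y$, then $i$ is selected. Independence gives the inequality of [6]:
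$$P_t(E_i^y(t))\le(1/\pi_i-1)\,P_t(i\in S_t).\tag{2}$$

Suppose $i$ always passes with conditional probability at least $u>y$. We claim that
$$\mathbb E\sum_{t\ge1}\mathbf 1\{E_i^y(t)\}\le C.\tag{3}$$
We may assume $u<1$ and couple the grades of $i$ to dominate independent Bernoulli$(u)$ variables. The client is selected at most once at each count $n$. By (2), it suffices to show $\mathbb E[1/\pi_i-1]\le Ce^{-cn}$ when $s_i\sim\mathrm{Bin}(n,u)$.

Values $s\ge n(u+y)/2$ contribute at most $Ce^{-cn}$, by the mirror image of (P1). Each smaller value contributes at most
$$C(n+1)e^{-n[d(s/n,u)-d^-(s/n,y)]}.$$
The bracket is continuous and positive on $[0,(u+y)/2]$, so it is bounded below. This proves (3).

We now prove Lemma 1. In an exceptional round, either $E_i^{\mu_i-\epsilon}(t)$ holds for some $i\in G$, or a selected $j\in B$ has $\theta_j>m_j+\epsilon$. The first kind is bounded by (3). For the second, $j$ is selected at most $1+\epsilon^{-2}\ln T$ times with $n_j<\epsilon^{-2}\ln t$. At larger counts, $P_t(\theta_j>m_j+\epsilon)\le t^{-2}$, which is summable. ∎

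### B. Proof of Theorem 1

**Part (a).** Put $\epsilon=-\Gamma/4$. Since $\varphi\ge0$, every $\mu_i$ is at least $4\epsilon$. Let $N_S$ count the selections of $S$ up to round $T$. Write $S'\prec S$ if $(j(S'),h(S'))$ is lexicographically larger than $(j(S),h(S))$.

For $j\in B$, let $\xi_j$ be the martingale that sums $X_j-u_j(S_t)$ over the past selections of $j$. Put $V_j=\sup_t(\xi_j-\epsilon n_j)$. The Azuma–Hoeffding inequality gives
$$P(V_j>x)\le\sum_{n\ge1}e^{-2(x+\epsilon n)^2/n}\le Ce^{-4\epsilon x}.\tag{4}$$

Fix $S\ne G$ and $j=j(S)$. If $j\in S'$ and $S'\not\prec S$, then $j(S')=j$ and $h(S')\le h(S)$. Thus $u_j(S')=\varphi(S')\le h(S)-4\epsilon$. Up to round $T$, therefore,
$$s_j\le(h(S)-4\epsilon)n_j+\xi_j+\sum_{S'\prec S,\ j\in S'}N_{S'}.\tag{5}$$

In a non-exceptional round with cohort $S$, we have $s_j\ge(h(S)-2\epsilon)n_j$. By (5), $\epsilon n_j\le V_j+\sum_{S'\prec S}N_{S'}$ in that round. Each such round increases $n_j$, so
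$$N_S\le U_T+1+\epsilon^{-1}\Big(V_j+\sum_{S'\prec S}N_{S'}\Big).$$
Induction along $\prec$ gives
$$R_T\le C\ln T+W'\quad\text{for all }T,\qquad W'\ge0,\quad \mathbb EW'\le C.\tag{6}$$

**Part (b).** All statements below hold almost surely. By (6), all but $O(\ln t)$ of the first $t$ rounds select $G$. Hence $n_i\sim t$ and $m_i\to\mu_i$ for $i\in G$. By (P1) and the conditional Borel–Cantelli lemma, $\theta_i(t)\to\mu_i$.

Fix $y\in(\mu,1)$ and $j\in B$. Every sufficiently late round with $\theta_j>y$ has $S_t\ne G$. Lévy's extension of the Borel–Cantelli lemma and (6) give
$$\sum_{t\le T}P_t(\theta_j>y)=O(\ln T).\tag{7}$$
By (P2), $T(1-y)^{n_j(T)+1}=O(\ln T)$. Together with (6), this shows that eventually $c\ln t\le n_j(t)\le C\ln t$.

We show by induction along $\prec$ that each non-basic $S\ne G$ is selected finitely often. If $S$ has one irrelevant member, this follows from $\theta_i\to\mu_i$. Otherwise, let $j=j(S)$ and let $k$ be another irrelevant member.

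Every $S'\prec S$ containing $j$ has two irrelevant members or has $h(S')>\mu$, so it is non-basic. By induction, (5) and $\xi_j/n_j\to0$, we get $\limsup m_j\le h(S)-4\epsilon$. Thus eventually $P_t(\theta_j>h(S)-\epsilon)\le t^{-c}$. For small $\delta>0$, (P3) gives eventually
$$P_t(\theta_k>\mu-\delta)\le t^{c/2}P_t(\theta_k>\mu+\delta).$$
A late selection of $S$ requires both $\theta_j>h(S)-\epsilon$ and $\theta_k>\mu-\delta$. These events are conditionally independent. Their joint probability is at most $t^{-c/2}P_t(\theta_k>\mu+\delta)$, which is summable by (7). This completes the induction.

Consequently $m_j\to v_j<\mu$. By (P1), for each $y\in(v_j,1)$,
$$P_t(\theta_j>y)=e^{-(d(v_j,y)+o(1))n_j(t)}.$$
Take $y=\mu+\delta$ and sum over $T/2\le t\le T$. Then (7) gives $\liminf n_j(T)/\ln T\ge1/d(v_j,\mu+\delta)$.

Conversely, a late selection of $j$ requires $\theta_j>\mu-\delta$. Over the rounds with $n_j>(1+\delta)\ln t/d(v_j,\mu-\delta)$, this event has summable conditional probabilities. Hence $\limsup n_j(T)/\ln T\le(1+\delta)/d(v_j,\mu-\delta)$. Let $\delta\to0$. Convergence in $L^1$ follows from (6) by dominated convergence. ∎

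### C. Proof of Theorem 2

Write $h=h(S)$ and call the members of $G\setminus S$ *displaced*. Choose $\gamma>0$ so that all probabilities in (1) are at least $h+\gamma$. In parts (b) and (c), also require $\mu_i\ge h+\gamma$ on $S\cap G$. Put $\epsilon=\gamma/16$ and $n=\lceil\epsilon^{-2}\ln T\rceil$.

**Step 1: A captured state persists.** Call a state *$\ell$-captured* if

- every member of $S$ has count at least $\ell$ and mean at least $h+4\epsilon$, and
- every displaced client has count at least $n$ and mean at most $h+\epsilon$.

We claim that, from such a state, no displaced client is selected through round $T$ with probability at least
$$1-Ce^{-2\epsilon^2\ell}-p/T.\tag{8}$$

Put $y=h+2\epsilon$ and stop at the first selection of a displaced client. Until then, members of $S$ pass with probability at least $h+\gamma$. For one of their means to fall below $h+3\epsilon$ after $k$ further selections, its centered grades must sum to at most $-\epsilon(\ell+k)$. This has total probability at most $p\sum_{k\ge1}e^{-2\epsilon^2(\ell+k)}$.

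By (2) and (P1), the expected number of events $E_i^y(t)$ with $i\in S$ and $m_i\ge h+3\epsilon$ is at most $C\sum_{k\ge\ell}e^{-2\epsilon^2k}$. The probability that some displaced sample exceeds $y$ by the stopping round is at most $pTe^{-2\epsilon^2n}\le p/T$.

If a displaced client is selected with a sample at most $y$, then fewer than $p$ samples exceed $y$, so $E_i^y(t)$ holds for some $i\in S$. This proves (8). Each round without displaced clients adds at least one to the regret.

**Step 2: A route to capture.** For (a) and (b), choose an integer $L=O(\ln n)$ with $(1-\mu/2)^L\le n^{-2}$. Consider the following script.

- *Phase 0.* For each $j\in B'$, select for $L$ rounds a cohort whose only irrelevant member is $j$.
- *Phase 1.* Select $G$ for $n$ rounds.
- *Phase 2.* Select $S$ for $n$ rounds.

Draw the grades for this script in advance. Require that the irrelevant client always fails in Phase 0, which has probability at least $n^{-C}$. In each of Phases 1 and 2, require that every member's number of passes in the first $k$ rounds is within $\sqrt{k\ln n}$ of its expectation, for all $k\le n$. By Hoeffding's inequality, this has probability at least $1-4p/n$.

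Fix such grades. The algorithm follows the script in a given round if the intended members sample above some level $y$ and all others sample below it. Every level used below lies in a fixed compact subset of $(0,1)$. By (P2), a client with count $O(\ln n)$ lands on the required side with probability at least $n^{-C}$. This handles Phase 0, with $y=1/2$. Irrelevant clients that are not used after Phase 0 exceed any level $y\ge\mu/2$ with probability at most $n^{-2}$.

In Phase 1 take $y=\mu/2$. After $O(\ln n)$ rounds, every relevant mean is at least $3\mu/4$, and each client is on the wrong side with probability at most $n^{-2}$.

In Phase 2, suppose $k$ rounds have been completed and put $\delta=3\sqrt{(\ln n)/n}$. For large $n$:

- displaced clients have mean at most $h+\delta$;
- members of $S\cap G$ have mean at least $h+\gamma k/(3n)-\delta$;
- members of $S\cap B$ have mean at least $h+\gamma/2$ once $k\ge C\ln n$;
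- all relevant counts lie between $n$ and $3n$.

For (a), take $y=h+\gamma k/(6n)$. No relevant mean is more than $\delta$ on the wrong side of $y$. By (P1), each relevant sample lands on the required side with probability at least $n^{-C}$. Once $k\ge(24/\gamma)\sqrt{n\ln n}$, each client is on the wrong side with probability at most $n^{-2}$.

For (b), members of $S\cap G$ have mean at least $h+\gamma-\delta$ throughout. Take $y=h+\gamma/6$. The error bound $n^{-2}$ then holds for all clients once $k\ge C\ln n$.

Thus every round follows the script with probability at least $n^{-C}$. All but $k_0$ rounds do so with probability at least $1-Nn^{-2}$, where $k_0=O(\sqrt{n\ln n})$ in (a) and $k_0=O(\ln n)$ in (b). The whole script has probability at least $e^{-Ck_0\ln n}$. It takes $O(\ln T)$ rounds and ends in an $n$-captured state. Now (8) proves (a) and (b).

**Step 3: Late arrival.** In (c), the first $t_0\ge n$ rounds select $G$. With probability tending to one, each relevant mean is then within $\epsilon/2$ of $\mu_i$.

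Fix a large constant $\ell$ and draw in advance $\ell$ grade vectors for $S$. With probability at least $1/2$, every member passes in a fraction at least $h+4\epsilon$ of them. Use the level $y=h+2\epsilon$. By (P1) for relevant clients and (P2) for irrelevant ones, the next $\ell$ rounds all select $S$ with probability at least $c$. For large $T$ the resulting state is $\ell$-captured, and (8) is at least $1/2$. ∎

### D. Proof of Theorem 3

Choose $\Delta\in(0,1-q)$ so that both inequalities in condition 3 hold with margin $\Delta$. Let $g_t$, $M_t$ and $r_t$ count the rounds before $t$ whose cohort is $G$, mixed, and different from $G$, respectively. Write $M=M_{T+1}$ and $r=r_{T+1}$, so that $R_T\le pr$.

Draw in advance the sequence $\omega$ of grade vectors used at the successive selections of $G$. Conditioning on $\omega$ does not change the conditional laws of the samples or of the other grades.

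**Step 1: Mixed rounds are scarce.** Assumption 1 holds, with $h\equiv q$. Fix $\epsilon\in(0,q/2)$. Considering the last non-exceptional selection of $j\in B$ gives
$$s_j(T+1)\ge(q-2\epsilon)n_j(T+1)-1-U_T.$$
This is trivial if there is no such selection. On the other hand, $\mathbb E\sum_{j\in B}s_j(T+1)\le q\,\mathbb ER_T-\Delta\,\mathbb EM$. By Lemma 1,
$$\Delta\,\mathbb EM\le2\epsilon p\,\mathbb Er+C_\epsilon\ln T.$$
It therefore suffices to prove, with $C$ independent of $\epsilon$,
$$\mathbb Er\le C(1+\mathbb EM).\tag{9}$$

**Step 2: Charging all-irrelevant rounds to mixed rounds.** Define
$$y_t=q-\frac{q}{2\sqrt{r_t+1}},\qquad \rho_t=\max_{i\in G}P_t(\theta_i>y_t).$$
Give a mixed round the *weight* $1/\rho_t$. We claim that, for every stopping time $\tau\le T+1$,
$$\mathbb E[r_\tau\mid\omega]\le C\,\mathbb E\Big[\sum_{t<\tau}\frac{\mathbf 1\{S_t\text{ mixed}\}}{\rho_t}\ \Big|\ \omega\Big].\tag{10}$$

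We start with a hybrid argument. Take two independent copies of the sample vector, and turn the first into the second one coordinate at a time. Each intermediate vector has the same law, and each step replaces at most one cohort member. Since $p\ge2$, a path from a cohort inside $B$ to one not inside $B$ visits a mixed cohort. Hence
$$P_t(S_t\subseteq B)\,P_t(S_t\not\subseteq B)\le N\,P_t(S_t\text{ mixed}).\tag{11}$$

For a present $j\in B$, put $z_j=(s_j-qn_j)/\sqrt{n_j+1}$. Since $n_j\le r_t$, the bound $z_j\le A$ implies $s_j\le y_tn_j+(A+1)\sqrt{n_j+1}$. Then $P_t(\theta_j<y_t)\ge c(A)>0$, by the mirror image of (P4). If $z_j\ge0$, then $P_t(\theta_j>y_t)\ge(1-q)/2$ by (P2).

Set $A_1=1$. Recursively put $c_k=c(A_k)^N(1-q)/2$ and choose $A_{k+1}>A_k$ with $A_{k+1}^2\ge2Np/c_k$. In each round there is a $k\le N$ such that no $z_j$ lies in $(A_k,A_{k+1}]$. Let $F_k$ be the event that some $j\in B$ with $z_j>A_{k+1}$ is selected.

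If all $z_j\le A_k$, then $P_t(S_t\not\subseteq B)\ge c_k\rho_t$. Otherwise, with probability at least $c_k$, all irrelevant clients with $z_j\le A_k$ sample below $y_t$ and one with $z_j>A_{k+1}$ samples above it. Considering the largest sample gives $P_t(F_k)+P_t(S_t\not\subseteq B)\ge c_k$. In either case, (11) yields
$$P_t(S_t\subseteq B)\le\sum_{k\le N}\frac1{c_k}\Big[P_t(F_k)+\frac{N\,P_t(S_t\text{ mixed})}{\rho_t}\Big].\tag{12}$$

Let $\xi_j$ be the martingale of Appendix B, so that $s_j-qn_j\le\xi_j$. Each selection with $z_j>A$ has $n_j+1<\xi_j^2/A^2$. There are thus at most $\max_{t\le\tau}\xi_j^2/A^2$ of them before $\tau$. Doob's inequality gives $\mathbb E[\max_{t\le\tau}\xi_j^2\mid\omega]\le\mathbb E[n_j(\tau)\mid\omega]$.

When (12) is summed over $t<\tau$, the terms with $F_k$ therefore contribute at most
$$\sum_k\frac{p}{c_kA_{k+1}^2}\,\mathbb E[r_\tau\mid\omega]\le\tfrac12\mathbb E[r_\tau\mid\omega].$$
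Every weight is at least one, so (10) follows.

**Step 3: When weights can be large.** Put $\sigma^2=q(1-q)$, $\kappa=p/(p-1)$ and $\beta=\kappa^{1/5}>1$. Let $Y_k$ be the fraction passing at the $k$-th selection of $G$. Define the following functions of $\omega$, with $J(0)=0$:
$$D(g)=qg-\sum_{k\le g}Y_k,\qquad J(g)=g\,d^-\big(q-D(g)/g,\ q\big).$$
Since $Y_k\in[1/p,1]$ has mean $q$,
$$\operatorname{Var}Y_k\le(1-q)(q-1/p)\le\sigma^2/\kappa,\qquad P(J(g)\ge x)\le e^{-\kappa x}.\tag{13}$$
For the second bound, let $v\mapsto v'$ map $[1/p,1]$ affinely onto $[0,1]$. Joint convexity gives $d(v,q)\le d(v',q')/\kappa$. Now apply the Chernoff–Hoeffding bound to the $Y_k'$. If $q=1/p$, then $D\equiv0$ and there is nothing to prove.

Let $a_i(k)$ be the number of passes of $i\in G$ in its first $k$ mixed rounds. Taking suprema over the values $k\ge0$ that occur, put
$$V=\sum_{i\in G}\sup_k\big[(q+\Delta/2)k-a_i(k)\big],\qquad\Lambda=\max_{i\in G}\sup_k k\,d^-(a_i(k)/k,q).$$
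Given $\omega$, each $a_i$ dominates a Bernoulli$(q+\Delta)$ walk. As in (4), $P(V>x\mid\omega)\le Ce^{-cx}$. For some $\lambda>1$, we have $d(x,q+\Delta)-\lambda d(x,q)\ge c$ on $[0,q]$. Summing over $k$ and over the values of the walk below $qk$ gives $\mathbb E[e^{\lambda\Lambda}\mid\omega]\le1+p\sum_kke^{-ck}\le C$.

Call a mixed round *trapped* if $\rho_t<(1-q)/2$. Other mixed rounds have bounded weight. In a trapped round, (P2) gives $s_i<y_tn_i$ for every $i\in G$. Also $n_i\ge g_t$, and
$$\sum_{i\in G}(s_i-qn_i)\ge-pD(g_t)+\Delta M_t/2-V.$$
Hence every trapped round satisfies
$$\frac\Delta2M_t+\frac{pq\,g_t}{2\sqrt{r_t+1}}<pD(g_t)+V.\tag{14}$$

Define $K>0$ by $K^2(1-1/\beta)=2$. Call $g$ *deep* if $g=0$ or $D(g)>K\sqrt{g\ln(g+2)}$. For $g\ge1$ this has probability at most $(g+2)^{-2K^2}$. A trapped round is *irregular* if $g_t$ is deep or $V>g_t^{1/4}$, and *regular* otherwise.

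In what follows, let $i$ be a relevant client with the most passes in the first $g_t$ selections of $G$. It has at least $qg_t-D(g_t)$ of them.

**Step 4: Irregular rounds.** Convexity gives $n_id^-(m_i,q)\le J(g_t)+\Lambda$. By (14), there are at most $C(g+V+1)$ trapped rounds with $g_t=g$, and $n_i\le C(g+V)$ in each. By (P1), each has weight at most $C(g+V+1)e^{J(g)+\Lambda}$.

By Hölder's inequality, the expected total irregular weight given $\omega$ is at most
$$C\sum_g(g+1)^2e^{J(g)}\big(\mathbf 1\{g\text{ deep}\}+e^{-cg^{1/4}}\big)\le C(1+\Psi),\tag{15}$$
where $\Psi=\sum_{g\text{ deep}}(g+1)^2e^{J(g)}$. Here we used $J(g)\le C\ln(g+2)$ when $g$ is not deep. By (13), $\mathbb Ee^{\beta J(g)}\le C$. Hölder's inequality and the choice of $K$ then give
$$\mathbb E\Psi\le C\sum_g(g+1)^2(g+2)^{-4}<\infty.$$

**Step 5: Regular rounds.** Put
$$H(g)=\exp\Big(\frac{\beta D(g)_+^2}{2\sigma^2g}\Big)$$
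if $g$ is not deep, and $H(g)=0$ otherwise. A regular round with $g_t=g$ satisfies
$$M_t\le C\sqrt{g\ln(g+2)},\qquad r_t+1\ge\frac{cg}{\ln(g+2)},\qquad\frac1{\rho_t}\le CH(g).\tag{16}$$
The first two bounds follow from (14). For the third, $s_i\ge qn_i-D(g)-V$ and $n_i\ge g$. Apply (P4) at level $q$ with $x=(D(g)_++V)/(\sigma\sqrt g)$ and $1+\eta<\beta$.

Let $n$ run over the powers of two. Put
$$L=\ln(n+2),\qquad n'=\lfloor n/L\rfloor,\qquad H_n=\max_{n\le g<2n}H(g).$$
Let $\mathcal E_n$ be the event that a regular round with $g_t\in[n,2n)$ occurs by time $T$. Such a round has $M_t\le C_1\sqrt{nL}$ for a constant $C_1$. The total regular weight is therefore at most
$$C\sum_n\sqrt{nL}\,H_n\mathbf 1_{\mathcal E_n}.\tag{17}$$
Each $H_n$ is bounded, so we may ignore finitely many $n$.

*A moment bound.* Let $\mathcal G_n$ be generated by the first $n'$ vectors of $\omega$. We claim that
$$\mathbb EH_n^\beta\le C,\qquad\mathbb E[H_n^\beta\mid\mathcal G_n]\le C\ \text{ if }n'\text{ is not deep}.\tag{18}$$
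Cover $[n,2n)$ by a bounded number of intervals $[a,\beta a]$ with $a\ge n$. For $0\le x\le C\sqrt L$ and large $n$, the maximal Bernstein inequality and (13) give
$$P\Big(\max_{n'\le g\le\beta a}[D(g)-D(n')]\ge x\sigma\sqrt a\ \Big|\ \mathcal G_n\Big)\le\exp\Big(-\frac{x^2\sigma^2a}{2(\beta a\sigma^2/\kappa+x\sigma\sqrt a)}\Big)\le e^{-\beta^3x^2/2}.$$
Larger $x$ are not needed, because $H$ vanishes at deep $g$. If $n'$ is not deep, then $D(n')\le K\sqrt n$, so
$$P\big(H_n^\beta>e^{\beta^2x^2/2}\mid\mathcal G_n\big)\le Ce^{-\beta^3(x-K/\sigma)_+^2/2}.$$
Integration proves the conditional bound in (18). The unconditional bound follows in the same way with $0$ in place of $n'$.

*The probability of $\mathcal E_n$.* Put $\bar r=n/L^3$. Let $\tau$ be the first $t$ with $r_t\ge\bar r$, or $M_t>C_1\sqrt{nL}$, or $t=T+1$. By (16), $\mathcal E_n$ implies $r_\tau\ge\bar r$.

A regular round before $\tau$ has $g_t/\ln(g_t+2)\le C\bar r$, and hence $g_t\le n'$ for large $n$. Its weight is at most $CH_n'$, where $H_n'=\max_{g\le n'}H(g)$. This variable is $\mathcal G_n$-measurable, and $\mathbb EH_n'\le CL$ by (18). At most $C_1\sqrt{nL}+1$ mixed rounds precede $\tau$. Markov's inequality, (10) and (15) give
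$$P(\mathcal E_n\mid\omega)\le\frac{C\sqrt{nL}}{\bar r}\,(1+H_n'+\Psi).\tag{19}$$

*Summing (17).* By (16), $\mathcal E_n$ requires $r+1\ge cn/L$. The terms with $H_n\le n^{1/4}$ therefore total at most $C(r+1)^{7/8}$.

For the other terms, let $\mathcal D_n$ be the event that some $g\ge n'$ is deep. For large $n$, $P(\mathcal D_n)\le n^{-K^2}$. By (18) and Hölder's inequality, the expected contribution on $\mathcal D_n$ is at most $C\sqrt{nL}\,n^{-2}$.

Off $\mathcal D_n$, the index $n'$ is not deep, and $\Psi$ equals its partial sum $\Psi_n$ over $g<n'$, which is $\mathcal G_n$-measurable. By (19) and (18), the remaining expected contribution is at most
$$CL^4\,\mathbb E\Big[(1+H_n'+\Psi_n)\,\mathbf 1\{n'\text{ not deep}\}\ \mathbb E\big[H_n\mathbf 1\{H_n>n^{1/4}\}\mid\mathcal G_n\big]\Big]\le CL^5n^{-(\beta-1)/4}.$$
Both bounds are summable over powers of two.

Finally, (10) with $\tau=T+1$ gives
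$$\mathbb Er\le C\big(1+\mathbb EM+\mathbb E(r+1)^{7/8}\big).$$
Absorbing the last term proves (9). ∎

### E. Proof of Theorem 4

**Part (a).** Fix a small $\epsilon>0$. If $j\in B$ is selected in a counted round, some present $i\in G$ is not. So either $E_i^{a-\epsilon}(t)$ holds or $\theta_j>a-\epsilon$. The first case contributes $O(1)$ by (3).

Selections with $m_j>b_j+\epsilon$ contribute at most $\sum_ne^{-2\epsilon^2n}$ in expectation. In the other rounds, (P1) gives $P_t(\theta_j>a-\epsilon)\le1/T$ once $n_j\ge\ln T/d(b_j+\epsilon,a-\epsilon)$. Sum over $j$ and let $\epsilon\to0$.

**Part (b).** Put $\epsilon=(u_j(S)-\mu)/4$ and $\alpha=\epsilon/8$, and choose $i\in G$ with $\mu_i=\mu$. Let $S$ join in round 1, and everyone else after $\lceil\alpha T\rceil$ rounds. By the strong law of large numbers and (P1), the following hold with probability tending to one.

- When the others join, $m_j\ge\mu+7\epsilon/2$.
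- For every $g\ge T/3$, the pass rate of $i$ in the first $g$ selections of $G$ is at most $\mu+\epsilon/2$.
- Up to round $T$, every client with count at least $\alpha T$ samples within $\epsilon/2$ of its mean.

Suppose also that $R_T<\epsilon\alpha T/2$. For large $T$, at most $\epsilon T/6$ rounds in total then select a cohort other than $G$. In every round $t>T/2$, it follows that $m_j\ge\mu+3\epsilon$ and $m_i\le\mu+\epsilon$. Thus $\theta_j>\theta_i$ and $S_t\ne G$ in all these rounds, contradicting the supposed bound on $R_T$. ∎
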